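# The population size at which natural selection becomes a no-regret learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite asexual population, natural selection is a no-regret learning process: in any sequence of environments, the population grows almost as fast as the best genotype in hindsight. We ask how large a finite population must be for this to remain true. We study Wright–Fisher populations with $L$ loci, recurrent mutation, and fluctuating selection without epistasis. An asexual population needs $e^{\Theta(L)}$ individuals. Below this size, for every mutation rate, there is a periodic environment in which it forfeits a constant amount of log fitness per generation forever. A sexual population with free recombination needs only polynomially many individuals, even if the environment is frequency-dependent or adversarial. When the total strength of selection is below an absolute constant, the size it needs is linear in $L$, up to a logarithmic factor in either direction. Under strong selection, the resulting difference in growth exceeds the two-fold cost of sex. For populations of subexponential size, the learning guarantee of natural selection therefore depends on recombination.

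---

Adaptation has a price. Haldane (1957) counted the reproduction that a population gives up while a favorable allele spreads, and Kimura (1961) identified this load with the information that the population gains. McGee et al. (2022) carried the idea over to changing environments by interpreting the price as *regret*, the shortfall in growth relative to the best fixed strategy in hindsight. Because selection acts as a multiplicative weights algorithm (Freund and Schapire 1999, Chastain et al. 2014), they could bound this regret, and they concluded that selection is a highly effective learner. They closed by asking how mutation and recombination affect the picture.

Their population is infinite, so every genotype is always available to be tested. A real population holds a minute fraction of the $2^L$ genotypes that $L$ loci allow. Existing regret bounds for finite populations do not reach this regime. Celis et al. (2017) treat stationary rewards, with a population that is polynomial in the number of types and hence exponential in $L$. Lazarsfeld and Alistarh (2023) treat adversarial rewards without mutation, over horizons logarithmic in the population size, and show that their dynamics has linear regret over long horizons. Edhan et al. (2017) proposed that sex benefits finite populations by sampling genotypes through a no-regret algorithm.

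Here we determine the population size needed for low regret over unlimited time, with and without sex. We take the setting that seems least favorable to recombination, in which fitness effects multiply across loci. Infinite sexual and asexual populations that start in linkage equilibrium then follow the same trajectory. We show that their finite counterparts are separated by an exponential gap.

## A learning theoretic model of a finite population

A genotype is a vector $x\in\{0,1\}^L$. In generation $t$ the environment chooses selection coefficients $s_t\in\mathbb R^L$, and the fitness of $x$ is

$$W_t(x)=\exp\Big(\sum_i s_{t,i}x_i\Big),\qquad \sum_i|s_{t,i}|\le B. \tag{1}$$

The constant $B$ bounds the range of log fitness. The environment may use the whole history of the population, including its present composition.

The population consists of $N$ haploids, and its founders have independent uniform genotypes. Each of the $N$ offspring in the next generation is produced independently:

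- In an **asexual** population, it copies one parent, drawn with probability proportional to fitness.
- In a **sexual** population, it has two parents, drawn independently in the same way. A fair coin decides which parent supplies each locus.

Each locus then mutates independently with probability $u\in[0,1/2]$.

Let $\bar W_t$ be the mean fitness of the population. Its regret with respect to a genotype $\sigma$ is

$$R_T(\sigma)=\sum_{t<T}\log\frac{W_t(\sigma)}{\bar W_t}. \tag{2}$$

Thus $e^{-R_T(\sigma)}$ is the growth of the evolving lineage relative to a pure line of type $\sigma$. McGee et al. use mean log fitness in place of $\log\bar W_t$. Their regret is at least (2), by Jensen's inequality, and exceeds it by at most $B^2/8$ per generation, by Hoeffding's lemma.

For an infinite asexual population without mutation, (2) telescopes to the log ratio of the final and initial frequencies of $\sigma$. Hence $R_T(\sigma)\le L\log 2$ for all time, which is Kimura's price for $L$ bits. A finite population needs mutation to recover lost alleles and must accept some continuing load. We define the **critical size** $N^*(L,\varepsilon)$ as the least $N$ for which some mutation rate guarantees

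$$\limsup_{T\to\infty}\frac{\mathbb E R_T(\sigma)}{T}\le\varepsilon \tag{3}$$

for every genotype $\sigma$ and every environment satisfying (1).

## Asexual selection accumulates regret

Without recombination, no mutation rate provides this guarantee at subexponential size. Write $\mathbf 1$ for the genotype with allele 1 at every locus.

**Theorem 1.** *(Appendix B) For every $B>0$ there is an $a>0$ with the following property. For any asexual population with $1+\log N\le aL$ and any mutation rate $u\in[0,1/2]$, there is a deterministic periodic environment in which*

$$\liminf_{T\to\infty}\frac{\mathbb E R_T(\mathbf 1)}{T}\ge cB. \tag{4}$$

*The constant $c>0$ depends only on $\min(B,1)$.*

The environment is chosen with knowledge of $N$ and $u$, but it never observes the population. If mutation is very rare, the population waits too long for lost alleles. If mutation is frequent, the population cannot stay near the optimum, as in Muller's (1964) ratchet.

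The main case lies between these extremes. Short episodes of selection against a few loci at a time displace the population from the optimum. The environment then favors $\mathbf 1$ at all loci together for a much longer period. Competition between clones makes the return so slow that the next displacement arrives before recovery is complete. The population must keep paying for information that it has already acquired.

Interference between beneficial mutations is a classical idea (Fisher 1930, Muller 1932, Hill and Robertson 1966), and its effect on the speed of adaptation is well studied (Desai and Fisher 2007, Kelly 2013). Fluctuations are also known to make selection inefficient at a single locus (Cvijović et al. 2015). Theorem 1 shows that a permanent loss of growth can be forced at every mutation rate, up to exponentially large populations. The exponential scale is correct.

**Proposition 1.** *(Appendix B.5) For every $B>0$ and $\varepsilon\in(0,1)$ there is a $C$ such that an asexual population with $N\ge e^{CL}$ and $u=\varepsilon/(8L)$ satisfies (3).*

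## Sex restores no-regret learning

Chastain et al. (2014) and Meir and Parkes (2015) showed that each locus of an infinite sexual population performs a multiplicative weights update. In a finite population, sampling continually creates associations between loci, and an adversarial environment can exploit them. The next theorem shows that recombination keeps their total effect small.

**Theorem 2.** *(Appendix C.2) There are absolute constants $B_0,C>0$ with the following property. If $B\le B_0$, then any sexual population with $N\ge2$ and $u>0$ satisfies*

$$\mathbb E R_T(\sigma)\le L\log 2+\left(3uL+C\sqrt{\frac{\log N}{Nu}}\right)T \tag{5}$$

*for every environment, genotype $\sigma$, and time $T$.*

The first term is Kimura's price, and the other two are the costs of mutation and drift. Both continuing costs are small once $u\ll 1/L$ and $Nu\gg\log N$, which is possible as soon as $N\gg L\log L$. Little room remains for improvement.

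**Proposition 2.** *(Appendix C.4) For every $B\in(0,B_0]$ there are $a,c>0$ such that, for any sexual population with $N(1+\log N)\le aL$ and any mutation rate, some periodic environment gives (4).*

A polynomial population still suffices when selection is strong.

**Theorem 3.** *(Appendix C.3) For every $B>0$ there is a $C$ such that any sexual population with $0<u\le\min(1/L,1/4)$ and $N\ge u^{-C}$ satisfies*

$$\mathbb E R_T(\sigma)\le L\log 2+4uLT \tag{6}$$

*for every environment, genotype $\sigma$, and time $T$.*

## Comparing sexual and asexual populations

Taking $u=\varepsilon/(6L)$ in Theorems 2 and 3 gives the critical sizes.

**Corollary 1.** *Fix $B>0$ and a sufficiently small $\varepsilon>0$. As $L\to\infty$:*

| Reproduction | Selection | Critical size $N^*(L,\varepsilon)$ |
|---|---|---|
| Asexual | any $B$ | $e^{\Theta(L)}$ |
| Sexual | any $B$ | at most $L^{O(1)}$ |
| Sexual | $B\le B_0$ | $\Omega(L/\log L)$ and $O(L\log L)$ |

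When two populations face the same environments, the difference between their regrets is the log ratio of their growth. Choose $B\ge1$ so large that $cB\ge2$ in Theorem 1, and take $u=1/(16L)$ in Theorem 3. Halving fitness adds only $\log2$ to the regret per generation, which gives the following.

**Corollary 2.** *Fix a sufficiently large $B$. For every asexual population with $1+\log N\le aL$, whatever its mutation rate, there is a periodic environment without epistasis in which a sexual population of size $L^{O(1)}$ has a higher long-run expected growth rate. This holds even if the fitness of every sexual individual is halved.*

## Discussion

The regret bounds for selection in infinite populations appear to concern selection alone. Our results show that they rely on having exponentially many individuals, and that recombination removes this need. An asexual population must be large compared with a power of the number of genotypes. Under moderate selection, a sexual population need only be somewhat larger than the number of genes.

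Related contrasts have appeared in other models. Hall et al. (2026) find that asexual adaptation to a changing environment is highly sensitive to population size, while their simulations of sexual populations under the infinitesimal model are not. Lengler and Meier (2020) find that crossover helps evolutionary algorithms on changing linear functions. In statistics, Rebeschini and van Handel (2015) show that resampling blocks of coordinates separately can free particle filters from exponential sample sizes.

Our results have several limits. The constants in Theorem 1 are far from optimized, so it establishes a scaling law and gives no useful numerical threshold. Corollary 2 compares separately regulated lineages and does not establish the invasion of a modifier for sex. The upper bounds for sexual populations assume free recombination and no epistasis. It remains open how the critical size passes from exponential to linear as linkage is loosened.

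---

# Appendices

Appendix A collects basic estimates. Appendix B treats asexual populations, and Appendix C treats sexual populations.

Throughout,

$$U=uL,\qquad \nu=1+\log N,\qquad b=\min(B,1),\qquad y(x)=\sum_i x_i .$$

We write $p_t$ for the empirical distribution of generation $t$ and $q_t=p_tW_t/\bar W_t$ for the distribution after selection. The law of an offspring is $m_{t+1}$, and $m_0$ is uniform. Thus $p_t$ is an independent sample of size $N$ from $m_t$. The mean of $F$ under $p$ is $p(F)$.

## Appendix A: Basic estimates

Rescaling $W_t$ changes neither the dynamics nor the regret. Unless stated otherwise, we scale the fitness factor of each locus to have maximum 1. An allele is *favored with strength $s$* if the other allele has factor $e^{-s}$. The *load* of an interval is $-\sum_t\log\bar W_t\ge0$.

### A.1 Ancestral lines

Let $(X_t)$ be a single genotype that changes by mutation alone, with $X_0\sim p_0$. In a deterministic environment, define the *weight* of a set $\mathcal A$ of paths by

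$$w(\mathcal A)=\mathbb E\Big[\prod_{t<n}W_t(X_t);\ (X_0,\dots,X_n)\in\mathcal A\Big].$$

**Lemma A1.** *Start an asexual population from any fixed $p_0$. The probability that its load over $n$ generations is at most $\Lambda$, and that some individual at time $n$ has its ancestral line in $\mathcal A$, is at most $Ne^{\Lambda}w(\mathcal A)$.*

*Proof.* Let $f$ be the fraction of individuals whose line lies in $\mathcal A$. An offspring chooses a given parent $x$ with probability $W_t(x)/(N\bar W_t)$. Induction on $n$ therefore gives $\mathbb E[f\prod_{t<n}\bar W_t]=w(\mathcal A)$, the usual unbiasedness identity for particle systems (Del Moral 2004). On the stated event, the integrand is at least $e^{-\Lambda}/N$. ∎

Given $X_0$, weights multiply across loci, so it suffices to compute them at one locus.

**Lemma A2.** *Suppose one allele is favored with strength $s$ for $n$ generations, and $\kappa=u/(1-e^{-s})\le1$. From a given initial allele:*

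1. *The paths that end at the other allele have weight at most $\kappa$.*
2. *If the initial allele is disfavored, the paths that end disfavored have weight at most $e^{-sn}+\kappa^2$.*
3. *The total weight lies between $(1-u)^ne^{-s}\kappa$ and $1$.*

*Proof.* An initial or final run of the disfavored allele, together with the adjacent mutation, contributes at most $\sum_{j\ge0}ue^{-sj}=\kappa$. This gives the first two claims. For the third, consider a disfavored start. The paths with at most one mutation have weight at least $(1-u)^n(e^{-sn}+\sum_{j=1}^nue^{-sj})\ge(1-u)^ne^{-s}\kappa$. From a favored start, the constant path suffices. ∎

### A.2 Sampling and establishment

**Lemma A3.** *If $p$ is an independent sample of size $N$ from $m$, and $h>0$, then*

$$\mathbb E\log\frac{p(h)}{m(h)}\ge-\frac{\max h}{N\min h}.$$

*Proof.* Apply $\log z\ge(z-1)-(z-1)^2/z$ to $z=p(h)/m(h)$. This variable has mean 1, is at least $\min h/m(h)$, and has variance at most $\max h/(Nm(h))$. ∎

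**Lemma A4.** *Let $\gamma\in(0,1]$ and $n\ge4\nu/\gamma$. Let $Z_t\in\{0,\dots,N\}$ be adapted with $Z_0\ge1$, and let $\tau$ be a stopping time. Suppose that for $t<\min(\tau,n)$, the conditional law of $Z_{t+1}$ is binomial with mean at least $(1+\gamma)Z_t$. Then $\mathbb P(\tau\le n)\ge\gamma/4$.*

*Proof.* Put $\theta_t=\gamma/(1+(1+\gamma)^t)$, so that $\theta_t=(1+\gamma)\theta_{t+1}/(1+\theta_{t+1})$. A binomial variable $Z$ satisfies $\mathbb Ee^{-\theta Z}\le\exp(-\theta\,\mathbb EZ/(1+\theta))$. Hence $1-e^{-\theta_tZ_t}$, stopped at $\min(\tau,n)$, is a submartingale. Since $(1+\gamma)^n\ge12N$,

$$\gamma/3\le1-e^{-\gamma/2}\le\mathbb P(\tau\le n)+\theta_nN\le\mathbb P(\tau\le n)+\gamma/12.\qquad∎$$

**Lemma A5.** *There is an integer $n_*\le C(b)\nu$ with the following property. Suppose that only one locus is selected, with strength $B$, and that the favored allele is initially present. If $n\ge n_*$ and $un\le1/100$, then with probability at least $b/100$ the other allele has at most $\frac12+500Nu/b^2$ copies at time $n$.*

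*Proof.* Let $z_t$ be the frequency of the disfavored allele. Take $n_*\ge n_0=\lceil12\nu/b\rceil$, which forces $u\le b/100$. While $z_t>1/2$, the expected number of favored copies grows by a factor of at least $(1-u)(1+\tanh(B/2))\ge1+b/3$. By Lemma A4, $z_t$ reaches $[0,1/2]$ by time $n_0$ with probability at least $b/12$.

At all times,

$$\mathbb E[z_{t+1}\mid z_t]\le\frac{z_t}{1+b(1-z_t)}+u .$$

By optional stopping, after reaching $[0,1/2]$ the frequency exceeds $3/4$ by time $n$ with probability at most $0.68$. The event $E$ that it reaches $[0,1/2]$ by time $n_0$ and then stays at most $3/4$ thus has probability at least $b/40$. Iterating the displayed inequality while $z_t\le3/4$ gives

$$\mathbb E[Nz_n;E]\le N(1+b/4)^{-(n-n_0)}+5Nu/b\le b/200+5Nu/b$$

for a suitable $n_*$. By Markov's inequality, the stated bound on $Nz_n$ fails on a part of $E$ of probability at most $b/100$. ∎

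## Appendix B: The regret of asexual populations

We prove Theorem 1 by dividing mutation rates into three ranges. Put $\alpha=\nu/L$. In Sections B.2–B.4, $B$ is fixed and $\alpha$ is sufficiently small. Implied constants may depend on $B$, and $o(1)$ tends to zero with $\alpha$, uniformly in the other parameters.

### B.1 Rare mutation

Choose an even integer $J=J(b)$ with $(1-b/100)^J\le1/2$. Put $M=Jn_*$ and $\chi_0=b/10^5$.

**Proposition B1.** *If $NuM\le\chi_0$, then some periodic environment gives (4) with $c=b/3000$, with or without sex.*

*Proof.* Select only the first locus, with strength $B$. Each cycle favors allele 0 for $M$ generations and then allele 1 for $2M$ generations. The allele count is the same Markov chain with or without sex. Put $\chi=NuM$. A cycle contains a mutation at this locus with probability at most $3\chi$.

Let $\pi_0,\pi_1,\pi_*$ be the long-run expected fractions of cycles that start fixed for 0, fixed for 1, and polymorphic. We apply Lemma A5 to the dynamics without mutation.

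A polymorphic cycle ends monomorphic with probability at least $(1-3\chi)/2\ge1/4$. Balancing entries and exits gives $\pi_*\le12\chi$.

With probability at least $(\chi/2)(1-3\chi)$, a cycle contains exactly one mutation and it occurs in the first $M/2$ generations. A cycle that starts fixed for 1 therefore ends fixed for 0 with probability at least $\chi b/250$. If $u>0$, balance gives $\pi_1\chi b/250\le3\chi\pi_0$, so $\pi_0\ge(1-12\chi)b/751$. If $u=0$, the first cycle already gives $\pi_0\ge b/200$.

A cycle without mutation has regret $BM$ if it starts fixed for 0, and regret zero if it starts fixed for 1. Every cycle has regret at least $-BM$. The average regret per cycle is thus at least $BM[\pi_0(1-3\chi)-15\chi]\ge BMb/1000$. ∎

### B.2 The lead of the fittest individual

Let $s=B/L$. The *uniform environment* is $W(x)=e^{-s(L-y(x))}$. In this environment, regret with respect to $\mathbf 1$ equals load. Define the *lead*

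$$D_t=\log\Big(\max_{x:\,p_t(x)>0}W(x)\big/\bar W_t\Big)\in[0,B].$$

An individual with a large lead has a fair chance of raising the mean fitness quickly. Since mean fitness is bounded and has little tendency to fall, large leads must be rare.

**Lemma B2.** *There is a $\delta=C(B)\alpha^{1/5}$ such that, in the uniform environment with $U\le20B$, any initial population and any $T\ge L$ satisfy $\sum_{t<T}\mathbb ED_t\le\delta T$.*

*Proof.* Put $\gamma=\alpha^{1/5}$ and $n=\lceil4\nu/\gamma\rceil=O(\gamma^4L)$. We may continue the uniform environment beyond time $T$.

Suppose $D_t\ge5\gamma$, and let $y^*$ be the largest value of $y$ at time $t$. Let $Z_r$ count the individuals at time $t+r$ with $y\ge y^*-rU/\gamma$. Let $\tau$ be the first $r$ with $\bar W_{t+r}>e^\gamma\bar W_t$.

Since $snU/\gamma=O(\gamma^3)\le\gamma$, the counted individuals have relative fitness at least $e^{3\gamma}$ for $r<\min(\tau,n)$. An offspring has more than $U/\gamma$ mutations with probability at most $\gamma$. As $e^{3\gamma}(1-\gamma)\ge1+\gamma$, Lemma A4 gives $\tau\le n$ with conditional probability at least $\gamma/4$.

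By Jensen's inequality,

$$m_{t+1}(W)\ge e^{-sU}q_t(W)\ge e^{-sU}\bar W_t. \tag{B1}$$

So $\bar W_t+sUt$ is a submartingale. On $\{\tau\le n\}$ it rises by at least $\gamma e^{-B}$. Doob's $L^2$ inequality, applied to the positive part of its increment, gives

$$\frac{\gamma^3e^{-2B}}4\,\mathbb P(D_t\ge5\gamma)\le8\,\mathbb E(\bar W_{t+n}-\bar W_t)^2+8(sUn)^2 .$$

The submartingale property also gives

$$\mathbb E(\bar W_{t+n}-\bar W_t)^2\le\mathbb E\bar W_{t+n}^2-\mathbb E\bar W_t^2+2sUn .$$

Averaged over $t<T$, these terms telescope to $O(n/L)=O(\gamma^4)$. The average of $\mathbb P(D_t\ge5\gamma)$ is therefore $O(\gamma)$, and the lemma follows from $D_t\le B$. ∎

For $\theta\ge1$, define $K_t=\theta^{-1}\log p_t(e^{\theta y})$. It is at most the largest $y$ in the population. Since $s\le\theta$, the power mean inequality gives

$$-\log\bar W_t\ge s(L-K_t). \tag{B2}$$

Selection multiplies $p_t(e^{\theta y})$ by at most $e^{D_t}$. Mutation multiplies the expected value of $e^{\theta y}$ for a given genotype by at most

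$$\exp\big(u(e^\theta-1)(L-y)-u(1-e^{-\theta})y\big).$$

For $\theta=1$ this is at most $\exp(1.8U-2uy)$. Jensen's inequality now yields

$$\mathbb EK_{t+1}\le\mathbb EK_t+(\mathbb ED_t+Ue^\theta)/\theta\qquad(\theta\ge1), \tag{B3}$$

$$\mathbb EK_{t+1}\le(1-2u)\,\mathbb EK_t+\mathbb ED_t+1.8U\qquad(\theta=1). \tag{B4}$$

### B.3 Frequent mutation

**Proposition B3.** *If $U\ge20\delta$, the uniform environment gives (4) with $c=0.075$.*

*Proof.* The long-run average of $\mathbb ED_t$ is at most $U/20$. This follows from Lemma B2 if $U\le20B$, and from $D_t\le B$ otherwise. Averaging (B4) bounds the long-run average of $\mathbb EK_t$ by $0.925L$. Apply (B2). ∎

### B.4 Intermediate mutation

Assume now that $U<20\delta$ and $NuM>\chi_0$. Put

$$\vartheta=\log(1/U)\ge\tfrac15\log(1/\alpha)-O(1),\qquad T_1=\lceil L\vartheta\,\delta^{-1/4}\rceil. \tag{B5}$$

Then $\vartheta\to\infty$ and $uT_1=O(U^{3/4}\vartheta)=o(1)$. A *recovery phase* consists of $T_1$ generations of the uniform environment.

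**Lemma B4.** *Fix $\varphi>0$. If every individual has $y\le(1-\varphi)L$ at the start of a recovery phase, its expected load is at least $(\varphi-o(1))BT_1$.*

*Proof.* Take $\theta=\vartheta/2$. By (B3) and Lemma B2, throughout the phase

$$\mathbb EK_t\le K_0+2T_1(\delta+\sqrt U)/\vartheta\le(1-\varphi)L+O(\delta^{1/4}L).$$

Apply (B2). ∎

**Lemma B5.** *Suppose $Nu\ge1$. If a recovery phase has expected load at most $10^{-3}BT_1$, then with probability at least $1/2$ every individual has $y\ge0.9L$ at its end.*

*Proof.* Let $\ell_t=-\mathbb E\log\bar W_t$. By (B1) and Lemma A3, $\ell_{t+1}\le\ell_t+sU+e^B/N$. These increments sum to $O(uT_1)=o(1)$. Some generation in the first half of the phase has $\ell_t\le0.002B$, so $\ell_t\le0.003B$ throughout the second half.

Consider the last $n=\lceil\vartheta/s\rceil$ generations. Their expected load is at most $0.004\vartheta L$, so their load is at most $0.04\vartheta L$ with probability at least $0.9$. By Lemma A2, the paths at one locus that end at allele 0 have weight $O(U)$. The paths that end with more than $0.1L$ zeros therefore have weight at most $2^L(O(U))^{0.1L}=e^{-(0.1-o(1))\vartheta L}$. Since $\log N\le L$, Lemma A1 completes the proof. ∎

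The next lemma shows that displacement takes much less time than recovery.

**Lemma B6.** *There are a constant $\varphi=\varphi(b)>0$ and a deterministic sequence of $T_2=O(L\vartheta)$ environments such that, with probability at least $\varphi$, every individual has $y\le(1-\varphi)L$ at its end. If $Nu\le6000$, this holds from any initial population. If $Nu>6000$, it holds whenever every initial individual has $y\ge0.9L$.*

*Proof.* We divide the loci into groups and give each group one window of time. During that window, allele 0 is favored in the group and all other loci are neutral. An ancestral line *clears* a locus if it carries allele 0 there at the end of that locus's window. We first show that, with probability bounded below, the lines of all final individuals clear a constant fraction of the loci.

*Case 1: $Nu\le6000$.* Use single loci, strength $B$, and windows of length $M+n_*+1$. Note that $u\nu=U\alpha=o(1)$ and $N>\chi_0/(uM)\to\infty$.

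Allele 0 is present at some time in the first $M$ generations of a window with probability at least $1-e^{-\chi_0}$. By Lemma A5, with conditional probability at least $b/100$, allele 1 then has at most $K=\frac12+3\cdot10^6/b^2$ copies at time $M+n_*$. It is absent one generation later with conditional probability at least $(1-K/N-u)^N\ge e^{-2(K+6000)}$.

Each locus is thus cleared by all lines with probability at least some $\varphi_0(b)>0$. With probability at least $\varphi_0/2$, this happens at $\varphi_0L/2$ or more loci. Finally, $N\le6000\nu/(\alpha U)$ and (B5) give $\nu=O(\vartheta)$, so $T_2=O(L\vartheta)$.

*Case 2: $Nu>6000$.* Put $\kappa_k=u/(1-e^{-b/k})$, which lies between $uk/b$ and $2uk/b$. Let $k\le L$ be the largest integer with

$$(6/\kappa_k)^k\le bN/1000. \tag{B6}$$

The value $k=1$ qualifies. Write $\kappa=\kappa_k=O(U)$ and $\lambda=\log(1/\kappa)$.

By (B6), $k\le\nu=o(L)$. Maximality of $k$, together with $N\to\infty$, gives $k\lambda\ge\nu/3$. Hence $\lambda\le\vartheta+\log(L/k)\le\vartheta+\log(3\lambda/\alpha)$, and (B5) yields

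$$\vartheta-O(1)\le\lambda\le(6+o(1))\vartheta. \tag{B7}$$

Use $\lceil L/k\rceil$ groups of at most $k$ loci, strength $b/k$, and windows of length $n=\lceil2\lambda k/b\rceil$. Then $T_2=O(L\vartheta)$ and $uT_2=o(1)$.

We first bound the load. Within a window, let $h_t(x)$ be the total weight of the remaining paths from genotype $x$. Lemma A2 gives $(\kappa/6)^k\le h_t\le1$. Since $p_t(h_t)=\bar W_t\,m_{t+1}(h_{t+1})$ and $h_n=1$, the load of the window is

$$-\log p_0(h_0)-\sum_{t=1}^n\log\frac{p_t(h_t)}{m_t(h_t)} .$$

By Lemma A3 and (B6), its expectation is at most $k(\lambda+\log6)+nb/1000$. The expected total load is therefore at most $1.01\lambda L$. With probability at least $1/102$, the total load is at most $1.02\lambda L$.

We next bound the weight of the lines that clear few loci. A locus mutates before its window with probability at most $uT_2$. Put $\kappa'=\kappa+uT_2=O(U\vartheta)$. Lemma A2 gives the following upper bounds on the weights at one locus:

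| Initial allele | Cleared | Not cleared |
|---|---|---|
| 0 | $1$ | $2\kappa$ |
| 1 | $\kappa'$ | $2\kappa\kappa'$ |

Every initial genotype has at least $0.9L$ ones. By (B7), the paths that clear fewer than $0.1L$ loci have weight at most

$$2^L(2\kappa\kappa')^{0.9L}\le e^{-(1.05-o(1))\lambda L}.$$

By Lemma A1, all final lines clear at least $0.1L$ loci with probability at least $1/102-o(1)$.

*Later mutations.* In both cases, a mutation at a locus after its window has no effect on fitness for the rest of the sequence. Such mutations are independent of the genealogy and of which loci are cleared. Their number on a given line is dominated by a binomial variable of mean $UT_2=o(L)$. For any fixed $\epsilon>0$, it exceeds $\epsilon L$ with probability at most $e^{-2L}$ once $\alpha$ is small. A union bound over the $N\le e^L$ lines finishes the proof. ∎

**Proof of Theorem 1.** Propositions B1 and B3 cover rare and frequent mutation. In the remaining range, alternate recovery phases with the sequence of Lemma B6.

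Consider two consecutive recovery phases. Suppose the first has expected load at most $10^{-3}BT_1$. By Lemmas B5 and B6, the second starts with all $y\le(1-\varphi)L$ with probability at least $\varphi/2$. By Lemma B4, its expected load is at least $(\varphi^2/2-o(1))BT_1$.

In either event, the two phases together have expected regret at least $(\min(10^{-3},\varphi^2/2)-o(1))BT_1$. Each displacement sequence has regret at least $-BT_2$, and $T_2=o(T_1)$. This gives (4) with a constant that depends only on $b$, provided $\alpha\le a(B)$. ∎

### B.5 Exponential size suffices

**Proof of Proposition 1.** We couple finite and infinite populations over successive blocks, as do Celis et al. (2017). In a block of $n=C_1L$ generations, let $\tilde p_t$ be the infinite population with the same initial state and the same realized environments.

From any start, the mutation chain reaches $\sigma$ within $L$ steps and then stays there with probability at least $U^L(1-u)^{Ln}$. The product of the mean fitnesses of $\tilde p$ is the total weight of all paths. Its regret in the block is therefore at most $BL+L\log(1/U)+2Un$, which is at most $\varepsilon n/2$ for large $C_1$.

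Selection is $2e^B$-Lipschitz in $\ell^1$, mutation is a contraction, and sampling has expected $\ell^1$ error at most $\sqrt{2^L/N}$. The two log mean fitnesses thus differ in expectation by at most $e^Bn(2e^B)^n\sqrt{2^L/N}$. This is at most $\varepsilon/2$ when $N\ge e^{CL}$. ∎

## Appendix C: The regret of sexual populations

### C.1 A potential function

Relabel alleles so that $\sigma=\mathbf 1$. Suppressing the time index where convenient, put

$$\mu_i=m_t(x_i)\ge u,\qquad a_i=1/\mu_i,\qquad \Phi_t=\sum_i\log\mu_i,\qquad Y_t=u\sum_ia_i .$$

Up to sign, $\Phi_t$ is the relative entropy potential of Freund and Schapire (1999), summed over loci. It satisfies $\Phi_T-\Phi_0\le L\log2$.

Let $r_t=\log(W_t(\mathbf 1)/\bar W_t)$, and let $p^\theta\propto p_tW_t^\theta$. When all $p_t(x_i)>0$, differentiating in $\theta$ gives

$$\sum_i\log\frac{q_t(x_i)}{p_t(x_i)}=r_t+H_t,\qquad H_t=\int_0^1\sum_js_j\sum_{i\ne j}\frac{\operatorname{Cov}_{p^\theta}(x_i,x_j)}{p^\theta(x_i)}\,d\theta. \tag{C1}$$

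The terms with $i=j$ integrate to $r_t$, and $H_t$ measures hitchhiking.

**Lemma C1.** *Let $u\le1/4$, and let $\mathcal G_t$ be an event on which $p_t(x_i)/\mu_i\in[\frac12,\frac32]$ for all $i$. Then*

$$\mathbb ER_T\le L\log2+3UT+\sum_{t<T}\left[\mathbb E(|H_t|;\mathcal G_t)-\Big(\frac{e^{-B}}3-\frac1{Nu}\Big)\mathbb EY_t+\Big(B+\frac{2L}u\Big)\mathbb P(\mathcal G_t^c)\right].$$

*Proof.* Let $\epsilon_i=p_t(x_i)/\mu_i-1$. It has conditional mean zero and conditional variance at most $a_i/N$. On $\mathcal G_t$ we have $\log(1+\epsilon_i)\ge\epsilon_i-\epsilon_i^2$.

Recombination preserves allele frequencies, so $m_{t+1}(x_i)\ge(1-2u)(q_t(x_i)+u)$. On $\mathcal G_t$ we have $q_t(x_i)\le\frac32e^B\mu_i$, and hence

$$\log\frac{m_{t+1}(x_i)}{q_t(x_i)}\ge-3u+\frac{e^{-B}}3ua_i .$$

Combining these bounds with (C1), on $\mathcal G_t$,

$$\Phi_{t+1}-\Phi_t\ge r_t-3U+\frac{e^{-B}}3Y_t+\sum_i(\epsilon_i-\epsilon_i^2)-|H_t| .$$

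Off $\mathcal G_t$, the same inequality holds with $B+2L/u$ in place of $|H_t|$, because $\Phi_{t+1}-\Phi_t\ge L\log u$ and $Y_t\le L$. Take expectations and sum. ∎

### C.2 Near-linear size suffices under moderate selection

We follow associations between loci through multilocus moments, in the spirit of Barton and Turelli (1991). To reach near-linear size we must also keep the cancellation in the sum over $i$ in (C1). Implied constants in this section are absolute.

Write $x_A=\prod_{j\in A}x_j$. For $F=\sum_A\hat F(A)x_A$ and $k=1,2$, let $\|F\|_k=\sum_A|A|^k|\hat F(A)|$. Define $C_i^p(F)=\operatorname{Cov}_p(x_i,F|_{x_i=0})$, and

$$d_i(p)=\max_{A\ne\emptyset}\frac{|C_i^p(x_A)|}{|A|},\qquad G(p)=\max_{A\ne\emptyset}\frac{|\sum_ia_iC_i^p(x_A)|}{|A|^2},\qquad \zeta(p)=\max_ia_id_i(p).$$

Then $|C_i^p(F)|\le d_i(p)\|F\|_1$ and $|\sum_ia_iC_i^p(F)|\le G(p)\|F\|_2$.

**Lemma C2.** *Let $B\le1$, and hold the weights $a_i$ fixed. If selection takes $p$ to $q$, and recombination and mutation take $q$ to $m$, then*

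$$d_i(q)\le(1+O(B))\,d_i(p),\qquad G(q)\le(1+O(B))\,G(p)+O(\zeta(p)),$$

$$d_i(m)\le\tfrac12d_i(q),\qquad G(m)\le\tfrac12G(q)+\zeta(q).$$

*Proof.* Scale fitness as $W=\prod_j(1+\beta_jx_j)$, where $\sum_j|\beta_j|\le2B$. Expanding the product gives $\bar W=1+O(B)$ and $\|W\|_k=O(B)$. For $A\ne\emptyset$ it gives

$$\|x_AW\|_k\le\sum_{n\ge0}\frac{(2B)^n}{n!}(|A|+n)^k\le(1+O(B))|A|^k .$$

For $i\notin A$ and $V=W|_{x_i=0}$, direct calculation shows that

$$C_i^q(x_A)=\frac{e^{s_i}}{\bar W^2}\Big[p(V)\,C_i^p(x_AW)-p(x_AV)\,C_i^p(W)\Big].$$

Since $V/W=1+O(|s_i|)$, it follows that

$$C_i^q(x_A)=C_i^p(F_A)+O\big(|s_i|\,|A|\,d_i(p)\big),\qquad F_A=(x_A-q(x_A))\,W/\bar W .$$

Here $\|F_A\|_k\le(1+O(B))|A|^k$, which proves the bound on $d_i(q)$. The function $F_A$ does not depend on $i$. To bound $G(q)$, sum with weights $a_i$ over $i\notin A$, then add and subtract the terms with $i\in A$. Those terms total at most $|A|\,\zeta(p)\|F_A\|_1$.

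For reproduction, let $x$ be the parent that supplies locus $i\notin A$, and let $x'\sim q$ be the other parent. Then $C_i^m(x_A)=(1-2u)C_i^q(\Psi_A)$, where

$$\Psi_A(x)=\mathbb E_{x'}\prod_{j\in A}\Big[(\tfrac12-u)x_j+u+(\tfrac12-u)x'_j\Big].$$

The coefficients of $\Psi_A$ are supported on subsets of $A$ and lie in $[0,2^{-|A|}]$. Hence $\|\Psi_A\|_k\le|A|^k/2$. The same summation gives the remaining two bounds. ∎

**Proof of Theorem 2.** Put

$$\xi=\sqrt{40\log N/N},\qquad \eta_i=\xi/\sqrt{\mu_i},\qquad \eta=\xi/\sqrt u .$$

Then $\eta_i\le\eta$ and $\sum_i\eta_i^2=\eta^2Y_t$. Because $r_t\le B_0$, the theorem is immediate unless $3U<B_0$ and $\eta$ is below a small absolute constant. We assume both, so that $N\ge1/u\ge L$.

*Step 1: individual associations.* Let $\mathcal S_t$ be the event that

$$\big|(p_t-m_t)\big((x_i-\mu_i)x_A\big)\big|\le\max(1,|A|)\,\xi\sqrt{\mu_i}\qquad\text{for all }i\text{ and }A .$$

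The sampled function has range at most 1 and variance at most $\mu_i$. By Bernstein's inequality, each bound fails with probability at most $2N^{-10\max(1,|A|)}$. Thus $\mathbb P(\mathcal S_t^c)=O(N^{-8})$. On $\mathcal S_t$ we have $|p_t(x_i)/\mu_i-1|\le\eta_i$ and

$$|\operatorname{Cov}_{p_t}(x_i,x_A)-\operatorname{Cov}_{m_t}(x_i,x_A)|\le2|A|\,\xi\sqrt{\mu_i}. \tag{C2}$$

Let $Z_t=\max_id_i(m_t)/\sqrt{\mu_i}$. On $\mathcal S_t$, we have $m_{t+1}(x_i)\ge(1-2u)e^{-B}(1-\eta)\mu_i$. For small $B_0$, Lemma C2 then gives $Z_{t+1}\le\frac23(Z_t+2\xi)$.

Also $Z_0=0$, and $Z_t\le\sqrt N$ always. So $Z_t\le5\xi$ whenever the sampling events hold in the preceding $\min(t,O(\log N))$ generations. The event $\mathcal G_t=\mathcal S_t\cap\{Z_t\le5\xi\}$ therefore fails with probability $O(N^{-7})$, uniformly in $t$.

*Step 2: hitchhiking and the change of weights.* On $\mathcal G_t$, we have $a_id_i=O(\eta_i)$ for each of $p_t$, $p^\theta$, and $m_{t+1}$. The derivative of $p^\theta(x_i)$ in $\theta$ is $O(|s_i|\mu_i+d_i(p^\theta))$. Consequently

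$$\frac{p^\theta(x_i)}{\mu_i}=1+O(|s_i|+\eta_i),\qquad \frac{m_{t+1}(x_i)}{\mu_i}=1+O(|s_i|+\eta_i+ua_i),$$

and both ratios are at least $1/2$. Consider replacing $1/p^\theta(x_i)$ by $a_i$ in (C1), or replacing $a_i$ by $1/m_{t+1}(x_i)$ in $G(m_{t+1})$. Either change costs at most a constant times

$$\sum_i(|s_i|+\eta_i+ua_i)\,\eta_i=O\big(\eta(1+Y_t)\big).$$

Let $G_t$ denote $G(m_t)$ computed with the weights of generation $t$. By Lemma C2, on $\mathcal G_t$,

$$|H_t|=O\big(G(p_t)+\eta(1+Y_t)\big),\qquad G_{t+1}\le\tfrac23G(p_t)+O\big(\eta(1+Y_t)\big). \tag{C3}$$

*Step 3: cancellation in the sampling error.* Let $g=\sum_ia_i(x_i-\mu_i)$ and

$$S=\max_A\frac{|(p_t-m_t)(gx_A)|}{\max(1,|A|^2)} .$$

Sampling changes $\operatorname{Cov}(g,x_A)$ by $(p_t-m_t)(gx_A)-p_t(g)p_t(x_A)$. Removing the terms with $i\in A$ by means of (C2) gives $G(p_t)\le G_t+2S+2\eta$ on $\mathcal S_t$.

We use a standard consequence of symmetrization and the maximal inequality for sub-Gaussian variables (Boucheron et al. 2013). If $\mathcal F$ is a finite class of functions with $|f|\le|g|$, then

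$$\mathbb E\max_{f\in\mathcal F}|(p-m)(f)|\le2\sqrt{2\log(2|\mathcal F|)\,m(g^2)/N}.$$

Apply this to the at most $L^k$ sets of each size $k$. Since $\sum_kk^{-3/2}$ converges, $\mathbb E[S\mid m_t]=O(\xi\sqrt{m_t(g^2)})$. Moreover,

$$m_t(g^2)\le\sum_ia_i+\sum_ja_j\sum_ia_iC_i^{m_t}(x_j)\le\frac{Y_t}{u}(1+G_t).$$

Hence $\mathbb E[S\mid m_t]=O(\eta(1+Y_t+G_t))$.

*Step 4: summation.* Off $\mathcal G_t$ we use $G_{t+1}\le L/u\le N^2$. For small $\eta$, Step 3 and (C3) give

$$\mathbb EG_{t+1}\le\tfrac34\,\mathbb EG_t+O(\eta)(1+\mathbb EY_t),\qquad G_0=0 .$$

Summing this recursion and applying (C3) again,

$$\sum_{t<T}\mathbb E(|H_t|;\mathcal G_t)=O(\eta)\sum_{t<T}(1+\mathbb EY_t).$$

Insert this bound into Lemma C1. Since $1/(Nu)\le\eta^2$, the net coefficient of $\mathbb EY_t$ is negative for small $\eta$. The remaining terms give (5). ∎

### C.3 Polynomial size suffices under any selection

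For large $B$, a single generation need not contract associations. We instead show that the genetic background of an allele forgets its past, using a minorization argument of the kind familiar from filter stability (Del Moral 2004).

**Proof of Theorem 3.** Call a quantity *polynomial* if it is at most $u^{-C}$ for some $C=C(B)$. For $F>0$, write $\operatorname{rat}F=\max F/\min F$. A *subcube* is a set of genotypes defined by fixing some of the alleles.

Fix $t$, and let $n$ and $\omega\le u/2$ be parameters chosen below. Let $\mathcal G_t$ be the event that $|p_r(Q)-m_r(Q)|\le\omega$ for every subcube $Q$ and every $r\in[\max(0,t-n),t]$. By Hoeffding's inequality,

$$\mathbb P(\mathcal G_t^c)\le2(n+1)3^Le^{-2N\omega^2}. \tag{C4}$$

We work on $\mathcal G_t$ and treat the realized $W_r$ and $q_r$ as fixed.

Fix a locus $i$. Write $z$ for the other loci and $V_r(z)\in[e^{-B},1]$ for their fitness factor. Let $P_r$ be the Markov kernel that recombines $z$ with a mate drawn from $q_r$ and then applies mutation.

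Take a function $f_t(x_i)$ and a product function $F_t(z)$, both positive with ratio at most $2e^B$. Define $F_r=V_r\,P_rF_{r+1}$ for $r<t$. Similarly, let $f_r$ be the fitness factor of locus $i$ times the average of $f_{r+1}$ over mutation. Following the parent that supplies locus $i$ gives

$$\bar W_r\,m_{r+1}(f_{r+1}F_{r+1})=p_r(f_rF_r). \tag{C5}$$

Mutation ensures that $\operatorname{rat}f_r\le e^B/u$.

*Step 1: $\operatorname{rat}F_r$ is polynomial.* Let $k=\lceil2\log_2(1/u)\rceil$, so that $e^{Bk}$ is polynomial. Run the chain with kernels $P_r,\dots,P_{r+k-1}$. Say that a locus *survives* if it is never taken from a mate. At least $j$ loci survive with probability at most $(L2^{-k})^j\le u^j$.

Couple two starting points $z,z'$ using the same mates, coins, and mutations. Just before the last round of mutation, the two states differ only at surviving loci. If fewer than $j$ survive, their laws after that round are within a factor $u^{-j}$. Therefore

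$$F_r(z)\le e^{Bk}u^{-j}F_r(z')+u^j\max F_{r+k}.$$

Also $\min F_r\ge e^{-Bk}\min F_{r+k}$. Choose $j=j(B)$ with $e^{Bk}u^j\le1/2$. Then

$$\operatorname{rat}F_r\le e^{Bk}u^{-j}+\tfrac12\operatorname{rat}F_{r+k}.$$

For $t-r<k$, the ratio is at most $2e^{B(k+1)}$. So all these ratios are bounded by one polynomial $\rho$.

*Step 2: sampling has little effect.* Fix the mates, coins, and mutations for $k$ steps. The product of the factors $V$ along the path is then a product function of $z$ with factors in $[0,1]$. Such a function is a convex combination of subcube indicators and zero. The same is true after multiplying by $f_r/\max f_r$.

The final value of $F_{r+k}$ depends on $z$ only through the surviving loci. If fewer than $J$ survive, it is a sum of at most $2^J$ subcube indicators with coefficients at most $\max F_{r+k}$. Averaging over the paths gives, for any integer $J\ge1$,

$$|(p_r-m_r)(f_rF_r)|\le(2^J\omega+u^J)\max f_r\,\max F_{r+k}.$$

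When $t-r<k$, use $t-r$ steps and the fact that $F_t$ is itself a product function. In both cases,

$$\left|\frac{p_r(f_rF_r)}{m_r(f_rF_r)}-1\right|\le\frac{e^{B(k+1)}\rho}{u}\,(2^J\omega+u^J). \tag{C6}$$

*Step 3: the background forgets.* Let $F'_t$ be a second terminal function of the same kind. The quotient $F_r/F'_r$ is an average of $F_{r+k}/F'_{r+k}$. The averaging kernel is the $k$-step chain, reweighted by the factors $V$ and by $F'_{r+k}$.

With probability at least $1/2$ no locus survives, and the final state then has a law that does not depend on the start. The averaging kernel dominates $(2\rho e^{Bk})^{-1}$ times that law. So the oscillation of the quotient shrinks by a factor $1-(2\rho e^{Bk})^{-1}$ every $k$ steps. Given any fixed positive power $\epsilon$ of $u$, we may choose a polynomial $n$ such that $\operatorname{rat}(F_{t-n}/F'_{t-n})\le1+\epsilon$ whenever $t\ge n$.

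*Step 4: conclusion.* Next choose a constant $J$, and then a polynomial $1/\omega$, so that the right side of (C6) is at most $\epsilon/(n+1)$. Iterating (C5) back to time $t-n$ and applying Step 3 gives

$$\frac{p_t(f_tF_t)\,p_t(f'_tF'_t)}{p_t(f_tF'_t)\,p_t(f'_tF_t)}=1+O(\epsilon)$$

for any two pairs of terminal functions. If $t<n$, we iterate back to time 0 instead. The corresponding cross ratio is exactly 1 there, because $m_0$ is a product measure.

Take $f'_tF'_t=W_t^\theta$, $f_t=(1+x_i)f'_t$, and $F_t=(1+x_l)F'_t$ for a locus $l\ne i$. The cross ratio equals

$$1+\frac{\operatorname{Cov}_{p^\theta}(x_i,x_l)}{(1+p^\theta(x_i))(1+p^\theta(x_l))} .$$

Every covariance in (C1) is therefore $O(\epsilon)$. Since $p^\theta(x_i)\ge e^{-B}u/2$, a sufficiently high power $\epsilon$ of $u$ gives $|H_t|\le U/2$ on $\mathcal G_t$.

Finally, by (C4), a polynomial lower bound on $N$ ensures both $(B+2L/u)\,\mathbb P(\mathcal G_t^c)\le U/2$ and $Nu\ge3e^B$. Lemma C1 gives (6). ∎

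### C.4 Near-linear size is necessary

**Proof of Proposition 2.** We may assume $e^{B_0}\le3/2$. If $NuM\le\chi_0$, apply Proposition B1. Otherwise $U>\chi_0L/(NM)\ge4B$ for small enough $a$, and we use the uniform environment.

Selection multiplies the variance of $y$ by at most $e^B$. Given the parents, the loci of an offspring are independent, so

$$\operatorname{Var}_{m_{t+1}}(y)\le\tfrac12\operatorname{Var}_{q_t}(y)+L/4 .$$

Sampling does not increase the expected variance. By induction, $\mathbb E\operatorname{Var}_{p_t}(y)\le L$.

Selection raises the mean of $y$ by $(B/L)\int_0^1\operatorname{Var}_{p^\theta}(y)\,d\theta$, which has expectation at most $2B$. Thus $\Delta_t=\mathbb E\,p_t(y)-L/2$ satisfies $\Delta_0=0$ and $\Delta_{t+1}\le(1-2u)(\Delta_t+2B)$. It follows that $\Delta_t\le B/u\le L/4$.

Finally,

$$-\log\bar W_t\ge1-\bar W_t\ge(1-e^{-B})\big(1-p_t(y)/L\big).$$

The expected regret is therefore at least $(1-e^{-B})/4$ in every generation. ∎
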